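# The exact boundary for counting change-points in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signal strength needed to estimate the number of mean changes in a high-dimensional sequence has been known only up to constant factors. For independent Gaussian observations with identity covariance, we determine it exactly. The dimension is arbitrary, the number of changes may diverge, and the ratio of the sample size to the minimal spacing need only exceed every power of the logarithm of the sample size. The boundary is the maximum of two explicit terms, and in high dimension it has a phase transition when the number of changes reaches the ninth root of that ratio. A polynomial-time estimator attains it without knowing the spacing, the jump sizes or a bound on the number of changes. The main tool is a test between non-nested linear models that pays only a fractional number of degrees of freedom. The high-dimensional boundary is also attained under an unknown covariance matrix, if its effective rank is polylogarithmically large and the changes are not extremely frequent. Finally, in high dimension, with subpolynomial spacing and an unbounded number of changes, no deterministic penalty allows Schwarz's criterion to reach the boundary.

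*Keywords:* Dynamic programming; minimax boundary; multiple change-points; non-nested hypotheses; phase transition; Schwarz's criterion.

Mathematics Subject Classification 2020: 62H15, 62C20

## 1. Introduction

Deciding how many times the mean of a sequence has changed is a basic step in segmentation. In genomics, finance and imaging, the observations are often high-dimensional. The order of the signal strength needed for this task is now well understood. Orders, however, cannot separate competing criteria that share a rate, and they do not show which configurations of changes are hardest to count.

We study the mean-change model
$$
\mathbf X_i=\boldsymbol\mu_k+\boldsymbol\Sigma^{1/2}\boldsymbol\varepsilon_i,\qquad \tau_k\le i<\tau_{k+1},\quad k=0,\dots,K,\tag{1}
$$
where $\tau_0=1$, $\tau_{K+1}=n+1$, $\boldsymbol\mu_k\ne\boldsymbol\mu_{k-1}$, and the $\boldsymbol\varepsilon_i$ are independent $N(0,\mathbf I_p)$ vectors. Let $\Theta(\lambda,\delta,\bar K)$ be the class of signals with $K\le\bar K$, all segment lengths at least the integer $\lambda$, and all squared jumps $\|\boldsymbol\mu_k-\boldsymbol\mu_{k-1}\|^2$ at least $\delta$. Write $m=n/\lambda$. We ask how large $\lambda\delta$ must be for $K$ to be estimated consistently.

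The classical estimator is Schwarz's criterion [21]. Wang, Zou, Wang and Yin [19] adapted it to high dimension by charging $p+\xi$ for each change-point. For sub-Gaussian errors with correlation matrix $\mathbf R$ and estimated scales, they proved consistency when $\bar K$ is bounded, $p=o(n^2)$, no eigenvalue of $\mathbf R$ dominates, and $\lambda\delta\gg\sqrt{\operatorname{tr}(\mathbf R^2)}\log n$. Their penalty constant was chosen by simulation. For isotropic noise, Pilliat, Carpentier and Verzelen [14] showed that the optimal order is $\sqrt{p\log m}+\log m$, and they also treated sparse changes. Their upper and lower bounds differ by unspecified constants. Constant-factor gaps also remain in the univariate results of [9, 17]. For other methods aimed at sparse changes, see [12, 18].

Exact constants are available for related problems. These include the detection of one univariate bump [1, 4], the detection of one dense change [8, 11], and sparse alternatives in many sequences [3, 5, 10]. Counting dense changes has an additional difficulty. A segmentation with too few points can put one point between two true changes, so that neither is missed entirely. The evidence against it is then split between two unknown directions, and in high dimension each unknown direction is expensive.

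This paper makes three contributions. First, for $\boldsymbol\Sigma=\mathbf I_p$, $\bar K\ge2$ and $\log m\gg\log\log n$, we find the exact boundary $\Psi$ for $\lambda\delta$, with no restriction on $p$. If $\log\bar K/\log m\to\beta\in[0,1]$, then
$$
\Psi\sim\begin{cases}\max\{2+2\sqrt\beta,\ 8\sqrt\beta\}\,\sqrt{p\log m},&p\gg\log m,\\[2pt] \max\{2(1+\sqrt\beta)^2,\ 16\beta\}\,\log m,&p\ll\log m.\end{cases}\tag{2}
$$
Formula (9) below also covers all intermediate dimensions. The upper bound rests on a new test, which shows that evidence split in the above way costs no more than evidence in one direction. Second, we attain the first line of (2), with $\operatorname{tr}(\boldsymbol\Sigma^2)$ in place of $p$, when $\boldsymbol\Sigma$ is unknown and condition (C3) below holds. Third, when $p\gg\log n$, $\lambda=n^{o(1)}$ and $\bar K\to\infty$, we show that Schwarz's criterion misses the boundary for every deterministic penalty. It loses a factor of at least $9/8$, and of at least $2$ when $\beta=0$.

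Section 2 develops the test. Section 3 presents the estimator and the main theorems, and Sec. 4 discusses their scope. All proofs are in Appendix A.

## 2. Test of Non-Nested Mean Structures

Throughout this section $\boldsymbol\Sigma=\mathbf I_p$. Let $\mathbf X$ be the $n\times p$ data matrix and $\mathbf M=E\mathbf X$. We write $P_U$ for the orthogonal projection onto $U\subset\mathbb R^n$, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

### 2.1. A chi-squared benchmark

Let $I(x)=\{x-p-p\log(x/p)\}/2$. For $a\ge0$, let $x^-(a)\le p\le x^+(a)$ be the solutions of $I(x)=a$. Define
$$
\psi(a,b)=\max_{0\le y\le b}\Big\{\sqrt{x^+(a)-x^-(y)}+\sqrt{2(b-y)}\Big\}^2.\tag{3}
$$
By Lemma A.1, this is essentially the noncentrality at which a chi-squared test with $p$ degrees of freedom has error probabilities $e^{-a}$ and $e^{-b}$. Since $x^\pm(y)-p\sim\pm2\sqrt{py}$ for $y=o(p)$, and $x^+(a)\sim2a$ for $p=o(a)$,
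$$
\psi(a,b)\sim\begin{cases}2\sqrt p\,(\sqrt a+\sqrt b),&a+b=o(p),\\ 2(\sqrt a+\sqrt b)^2,&p=o(a).\end{cases}\tag{4}
$$

### 2.2. Test statistic

Let $U$ and $V$ be subspaces of $\mathbb R^n$. We wish to test $P_U\mathbf M=0$ against alternatives with $P_V\mathbf M=\mathbf M$. The null hypothesis leaves $(\mathbf I-P_U)\mathbf M$ unrestricted. The usual statistic $\|P_U\mathbf X\|^2$ has $p\dim U$ degrees of freedom. Under the alternative, however, the data outside $U$ help to predict $P_U\mathbf X$.

Choose an orthonormal basis $f_1,\dots,f_r$ of $U$ with $f_i^\top P_Vf_j=\theta_i\mathbf 1\{i=j\}$. Then $\theta_i\in[0,1]$ and $\sum_i\theta_i=\operatorname{tr}(P_UP_V)$. For $\alpha,s\in(0,1)$, put
$$
\mathbf Y_i=\mathbf X^\top f_i,\qquad \mathbf W_i=\mathbf X^\top(\mathbf I-P_U)P_Vf_i,\qquad \rho_i=(1-s\theta_i)^{-1},
$$
$$
S_i=1-\alpha+\alpha\rho_i^2\{1+(1-\alpha)s^2\theta_i(1-\theta_i)\}.
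$$
Our statistic is
$$
T=\frac12\sum_{i=1}^r\Big\{\|\mathbf Y_i\|^2-\frac{\|\mathbf Y_i-\alpha s\rho_i\mathbf W_i\|^2}{S_i}-p\log S_i\Big\}.\tag{5}
$$

### 2.3. Size and power

Let $t=(1-\alpha)/\alpha$ and
$$
G(s)=\alpha^{-1}\log\{1-\alpha+\alpha(1-s)^{-2}\}+2\log(1-s).
$$

**Theorem 1.** *Let $\boldsymbol\Sigma=\mathbf I_p$, $\alpha\in[1/2,1)$ and $s\in(0,1)$.*

(i) *If $P_U\mathbf M=0$, then $Ee^T=1$.*

(ii) *If $P_V\mathbf M=\mathbf M$, then*
$$
2\log Ee^{-tT}\le-(1-\alpha)s(2-s)\|P_U\mathbf M\|^2+p\operatorname{tr}(P_UP_V)\,G(s).
$$

(iii) *For each $b>0$, one can choose $(\alpha,s)$ in this range, depending only on $(p,b)$, so that*
$$
(1-\alpha)s(2-s)\psi(b,b)-pG(s)\ge2b/\alpha.\tag{6}
$$
*Denote the resulting statistic by $T_b(U,V)$. The test that rejects when $T_b(U,V)>b$ has size at most $e^{-b}$. Its type II error is at most $e^{-b}$ whenever*
$$
P_V\mathbf M=\mathbf M\quad\text{and}\quad\|P_U\mathbf M\|^2\ge\max\{1,\operatorname{tr}(P_UP_V)\}\,\psi(b,b).\tag{7}
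$$

The test thus pays for $p\operatorname{tr}(P_UP_V)$ degrees of freedom instead of $p\dim U$. In our application $\dim U=2$, while the trace is close to one in the critical case. By (4), paying for $2p$ degrees of freedom would lose a factor $\sqrt2$ in high dimension.

**Remark 1.** Testing a model with the help of a rival model's fitted values is the idea behind the tests of Davidson and MacKinnon [6]. Calibrating a conditional likelihood ratio by Markov's inequality is as in [20]. What Theorem 1 adds is the choice (5) and the trace bound (ii).

## 3. Estimation of the Number of Change-Points

### 3.1. The estimator

Following Davies and Kovac [7] and Frick, Munk and Sieling [9], we look for the smallest segmentation that passes a family of local tests.

Fix $\epsilon\in(0,1/4]$, and let $N=5/\epsilon^2$ and $\omega=9\log\log n$. As in [1, 15], we use a thinned family of intervals. Let $\mathcal I$ consist of the nonempty intervals $[ig,jg)\subset\{1,\dots,n\}$, where $g\in\{1,2,4,\dots\}$ and $i,j$ are integers with $j-i\le N$. An interval $A$ is *near* a point $z$ if $\operatorname{dist}(A,z)\le N|A|$. Put $h(x,y)=xy/(x+y)$. For disjoint $A$ and $B$, define the unit contrast
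$$
f_{A,B}=\sqrt{h(|A|,|B|)}\,\big(\mathbf 1_B/|B|-\mathbf 1_A/|A|\big).
$$

A candidate $\mathcal Q=\{1=q_0<q_1<\dots<q_{L+1}=n+1\}$ is rejected if any of the following tests rejects.

**(T1)** Take disjoint $A,B\in\mathcal I$ in one segment $[q_l,q_{l+1})$, with $|A|\le|B|$ and $\operatorname{dist}(A,B)\le2|B|$. Reject if $\|\mathbf X^\top f_{A,B}\|^2>x^+(a)$, where
$$
a=\omega+\log\frac{\min\{n,\ (L+2)(|A|+\operatorname{dist}(A,\mathcal Q))\}}{|A|}.
$$

**(T2)** For $1\le l\le L$, take $A_i,B_i,A_i^*,B_i^*\in\mathcal I$, $i=1,2$, each near one of $q_{l-1},q_l,q_{l+1}$. Here $A_1,B_1$ are disjoint subsets of $[q_{l-1},q_l)$, and $A_2,B_2$ are disjoint subsets of $[q_l,q_{l+1})$. Let $U$ be the span of $f_{A_1,B_1}$ and $f_{A_2,B_2}$. Let $V$ be the space of vectors that are constant on each of the four sets $A_i\cup A_i^*$ and $B_i\cup B_i^*$. Reject if $T_b(U,V)>b$ for some integer $b$ between $\omega+\log(L+2)$ and $\omega+\log(n+2)+1$.

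Let $\widehat K$ be the smallest $L$ for which some candidate is not rejected. The candidate with $L=n-1$ is never rejected. For given $L$, each test involves at most three consecutive points of $\mathcal Q$. Dynamic programming over consecutive pairs therefore computes $\widehat K$ in time polynomial in $n$ and linear in $p$.

Let $\ell_k=\tau_{k+1}-\tau_k$, and let $\ell_k^-$ and $\ell_k^+$ be the smaller and larger of $\ell_{k-1}$ and $\ell_k$. For $1\le k\le K$, define
$$
\Delta_k=h(\ell_{k-1},\ell_k)\|\boldsymbol\mu_k-\boldsymbol\mu_{k-1}\|^2,\qquad m_k=\max\Big\{K,\ \frac{\min(n,K\ell_k^+)}{\ell_k^-}\Big\},
$$
$$
a_k=\log m_k+10\log\log n,\qquad b_K=\log K+10\log\log n.
$$
We call $\Delta_k$ the energy of the $k$th change. We shall use the following conditions.

(C1) $\boldsymbol\Sigma=\mathbf I_p$.

(C2) $2\le\bar K\le m-1$, and $\log m/\log\log n\to\infty$ as $n\to\infty$.

(C3) $0<\lambda_{\max}^2(\boldsymbol\Sigma)\log^3n\le\operatorname{tr}(\boldsymbol\Sigma^2)$ and $K\le n/\sqrt{\log n}$.

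**Theorem 2.** *Under* (C1), *there is a constant $C$, depending only on $\epsilon$, such that the following holds for all $n\ge3$, all $p$ and all signals. We have $\Pr(\widehat K>K)\le C/\log n$. If*
$$
(1-\epsilon)^2\Delta_k\ge\psi(a_k,b_K),\qquad k=1,\dots,K,\tag{8}
$$
*then $\Pr(\widehat K\ne K)\le C/\log n$.*

No minimal spacing is assumed here, and the changes may occur at very different scales.

### 3.2. The exact boundary

Define
$$
\Psi=\max\{\psi(\log m,\log\bar K),\ 2\psi(\log\bar K,\log\bar K)\}.\tag{9}
$$

**Theorem 3.** *Suppose that* (C1) *and* (C2) *hold. Let $p=p_n\ge1$ be arbitrary, and fix $\eta\in(0,1)$.*

(i) *If $\lambda\delta\ge(1+\eta)\Psi$ and $\epsilon$ is small enough in terms of $\eta$, then*
$$\sup_{\Theta(\lambda,\delta,\bar K)}\Pr(\widehat K\ne K)\to0.$$

(ii) *If $\lambda\delta\le(1-\eta)\Psi$, then every estimator $\check K$ satisfies*
$$\liminf_{n\to\infty}\sup_{\Theta(\lambda,\delta,\bar K)}\Pr(\check K\ne K)\ge1/2.$$

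The estimators in (ii) may use $\lambda$, $\delta$ and $\bar K$, whereas $\widehat K$ does not. Adaptation is therefore free, even at the level of the constant. Formula (2) follows from (4) and Lemma A.1(i).

**Remark 2.** The two terms in (9) come from different obstructions. A short excursion from a long baseline has noncentrality $\lambda\delta$, and can hide in about $m$ places. A change in the middle of a block of length $2\lambda$ has half that noncentrality, but can hide in only about $\bar K$ places. When $p\gg\log m$, the second obstruction takes over at $\bar K=m^{1/9+o(1)}$. The combination $\sqrt a+\sqrt b$ in (4) is familiar from exact support recovery [2].

### 3.3. Unknown covariance

As in [19], we estimate the noise level from differences of neighboring observations. We use quantiles, so that large jumps do no harm. Let $\widehat\kappa$ and $\widehat J$ be the median and interquartile range of $\|\mathbf X_{2i}-\mathbf X_{2i-1}\|^2/2$, $i\le n/2$. Let $\widehat v$ be the smallest integer power of $1+\epsilon$ that is at least $(1+\epsilon)\widehat J/\{2\sqrt2\,\Phi^{-1}(3/4)\}$. Put
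$$p_*=\lfloor\log^3n\rfloor,\qquad\widehat\sigma^2=\widehat v/\sqrt{p_*}.$$

Each statistic in (T1) and (T2) is a quadratic form $\operatorname{tr}(\mathbf X^\top H\mathbf X)$ plus a constant. Compute $H$, the constant and the critical value as if the dimension were $p_*$, and replace the quadratic form by
$$
\widehat\sigma^{-2}\{\operatorname{tr}(\mathbf X^\top H\mathbf X)-\widehat\kappa\operatorname{tr}H\}+p_*\operatorname{tr}H.\tag{10}
$$
Denote the resulting estimator by $\widetilde K$.

**Theorem 4.** *Fix $\eta>0$ and take $\epsilon$ small enough in terms of $\eta$. There is $C=C(\epsilon,\eta)$ such that $\Pr(\widetilde K\ne K)\le C/\log n$ whenever* (C3) *holds and*
$$
\Delta_k\ge2(1+\eta)\sqrt{\operatorname{tr}(\boldsymbol\Sigma^2)}\,\big(\sqrt{a_k}+\sqrt{b_K}\big),\qquad k=1,\dots,K.
$$
*Under* (C2), *$\widetilde K$ is uniformly consistent over the signals in $\Theta(\lambda,\delta,\bar K)$ for which* (C3) *holds, provided that*
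$$
\lambda\delta\ge(1+\eta)\sqrt{\operatorname{tr}(\boldsymbol\Sigma^2)}\,\max\Big\{2\sqrt{\log m}+2\sqrt{\log\bar K},\ 8\sqrt{\log\bar K}\Big\}.
$$

There is no upper restriction on $p$. By Theorem 3(ii), the constants in the last display cannot be lowered when $\boldsymbol\Sigma=\mathbf I_p$ and $\bar K\le n/\sqrt{\log n}$.

### 3.4. Comparison with Schwarz's criterion

Let $\mathcal C(\mathcal Q)$ be the within-segment sum of squares. Let $\widehat K_\xi$ be the number of change-points in the minimizer of $\mathcal C(\mathcal Q)+L(p+\xi)$ over all candidates. This is the criterion of [19], with known scales and no restriction on $L$.

**Theorem 5.** *Suppose that* (C1) *and* (C2) *hold, $p/\log n\to\infty$, $\lambda=n^{o(1)}$, $\bar K\to\infty$ and $\log\bar K/\log n\to\beta$. If $\widehat K_\xi$ is uniformly consistent over $\Theta(\lambda,\delta,\bar K)$ for some deterministic sequence $\xi=\xi_n$, then*
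$$
\liminf_{n\to\infty}\frac{\lambda\delta}{\sqrt{p\log n}}\ge\max\{4,\ 3+3\sqrt\beta,\ 9\sqrt\beta\}.
$$

This exceeds the constant in (2) for every $\beta$. A penalty large enough to suppress isolated noise is charged again for each member of a cluster of true changes, and the cluster may not have enough energy to pay it.

## 4. Concluding Remarks

Under (C1) and (C2), the difficulty of counting Gaussian mean changes is determined, in every dimension, by two chi-squared testing problems. Our results concern the number of changes and measure jumps in the Euclidean norm. They do not exploit sparsity, and they do not cover the non-Gaussian errors or coordinatewise standardization of [19]. Sharpness is proved for isotropic noise, and a particular anisotropic $\boldsymbol\Sigma$ may admit a smaller constant. The estimator is designed to attain the asymptotic boundary, and we have not studied its finite-sample calibration. The exact counting boundary for sparse changes with diverging $K$ is a natural next question.

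## Appendix A. Proofs of Theorems

Below, $c$ and $C$ denote positive constants that do not depend on $n$, $p$ or the signal. We write $\chi_p^2(\Delta)$ for a chi-squared variable with noncentrality $\Delta$.

**Lemma A.1.** *Let $a,b\ge0$.*

(i) *The function $\psi$ is nondecreasing in each argument, and $\sqrt\psi$ is subadditive. Moreover, $\psi(a,0)\ge\sqrt{pa}+a$ and $\psi(a,a)\le8(\sqrt{pa}+a)$.*

(ii) *$\Pr\{\chi_p^2>x^+(a)\}\le e^{-a}$. Both this probability and $\Pr\{\chi_p^2<x^-(a)\}$ are at least $ce^{-a}/(1+a)$.*

(iii) *If $b>0$, there is $u\in(0,\psi(a,b)/p]$ such that, for all $\Delta\ge\psi(a,b)$,*
$$E\exp[-u\{\chi_p^2(\Delta)-x^+(a)\}/2]\le e^{-b}.$$

(iv) *If $a\ge1$ and $\Delta\le\psi(a,b)$, then $\Pr\{\chi_p^2(\Delta)\le x^+(a)\}\ge ce^{-b}/(1+b)^2$.*

**Proof.** (i) Since $I$ is convex, $x^+-p$ and $p-x^-$ are increasing and concave. They vanish at zero, so they are subadditive. Subadditivity of $\sqrt\psi$ follows by splitting $y\le b+b'$ into two parts bounded by $b$ and $b'$. The two bounds follow from the elementary inequalities
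$$
2\max(\sqrt{py},y)\le x^+(y)-p\le2\sqrt{py}+2y,\qquad p-x^-(y)\le2\sqrt{py}.
$$

(ii) The upper bound is Chernoff's. By Stirling's formula, the $\chi_p^2$ density is at least $c\sqrt p\,x^{-1}e^{-I(x)}$. Substitute $y=I(x)$, so that $|dx|/x=2\,dy/|x-p|$. Each tail is then at least $c\int_a^{a+1}e^{-y}(\sqrt y+y)^{-1}dy$.

(iii) By monotonicity, we may take $\Delta=\psi(a,b)$. Put $x=x^+(a)$. Since $p+\Delta>x$, there is $z\in(0,1)$ with $\Delta z^2+pz=x$. Set $u=1/z-1$. From $(p+\Delta)z\ge p$ we get $u\le\Delta/p$. Minus the logarithm of the expectation equals
$$
\tfrac12\{\Delta(1-z)-p\log z-ux\}=\tfrac12\Delta(1-z)^2+I(pz).
$$
Suppose this is less than $b$. Then $y=I(pz)<b$, $x^-(y)=pz$, and
$$\sqrt\Delta=z\sqrt\Delta+(1-z)\sqrt\Delta<\sqrt{x-x^-(y)}+\sqrt{2(b-y)},$$
contradicting (3).

(iv) Let $y$ attain the maximum in (3), and put $r=\sqrt{x^+(a)-x^-(y)}\ge1$ and $z=\sqrt{2(b-y)}$. With $Z$ standard normal, the probability is at least
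$$\Pr(|\sqrt\Delta+Z|\le r)\Pr\{\chi_p^2\le x^-(y)\}.$$
As $\sqrt\Delta\le r+z$, the first factor is at least $\Pr(z\le Z\le z+1)\ge ce^{-(b-y)}/(1+z)$. Apply (ii) to the second. □

Part (i) has the following consequence, uniformly in $p$:
$$
\psi(a,b)\le\Psi,\quad|a'-a|+|b'-b|=o(\log m)\quad\Longrightarrow\quad\psi(a',b')=\psi(a,b)+o(\Psi).\tag{A.1}
$$

**Proof of Theorem 1.** The vectors $(\mathbf I-P_U)P_Vf_i=P_Vf_i-\theta_if_i$ are orthogonal to $U$ and to each other, with squared norms $\theta_i(1-\theta_i)$. Hence all coordinates of all the $\mathbf Y_i$ and $\mathbf W_i$ are independent.

(i) Under the null hypothesis, the $\mathbf Y_i$ are standard normal. Given the $\mathbf W_i$, $e^T$ is the likelihood ratio of $\bigotimes_iN(\alpha s\rho_i\mathbf W_i,S_i\mathbf I_p)$ to their law, and so has mean one.

(ii) Consider one coordinate of one summand of (5), and call its contribution $T_0$. Since $P_V\mathbf M=\mathbf M$, we have $Y\sim N(y,1)$ and $W\sim N((1-\theta)y,\theta(1-\theta))$ for some $y$.

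Tilting by $e^{-tY^2/2}$ produces the factor $\alpha^{1/2}e^{-(1-\alpha)y^2/2}$ and changes the law of $Y$ to $N(\alpha y,\alpha)$. After tilting, $Y-\alpha s\rho W$ has mean $\alpha\rho(1-s)y$ and variance $v=\alpha+\alpha^2s^2\rho^2\theta(1-\theta)$. The definition of $S$ gives $S-tv=\alpha\rho^2$. Therefore
$$
\begin{aligned}
Ee^{-tT_0}&=S^{t/2}\alpha^{1/2}e^{-(1-\alpha)y^2/2}\Big(\frac S{\alpha\rho^2}\Big)^{1/2}e^{(1-\alpha)(1-s)^2y^2/2}\\
&=S^{1/(2\alpha)}\rho^{-1}e^{-(1-\alpha)s(2-s)y^2/2}.
\end{aligned}\tag{A.2}
$$
This identity holds for every $\alpha\in(0,1)$. By $\log(1+x)\le x$,
$$
\alpha^{-1}\log S-2\log\rho\le G(\theta s)+ts^2\theta(1-\theta).
$$
Now $G(0)=0$, and
$$
\frac{G'(s)}s=\frac{2(1-\alpha)(2-s)}{(1-s)\{\alpha+(1-\alpha)(1-s)^2\}}
$$
increases from $4(1-\alpha)$. Thus $G(s)/s^2$ is increasing and at least $2(1-\alpha)$. Since $\alpha\ge1/2$, we have $2(1-\alpha)\ge t$. It follows that
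$$
G(\theta s)+ts^2\theta(1-\theta)\le\theta^2G(s)+\theta(1-\theta)G(s)=\theta G(s).
$$
Multiplying (A.2) over all coordinates and summands proves (ii).

(iii) Let $x=x^+(b)$, and take $u$ from Lemma A.1(iii) with $a=b$. Set $t=u/(1-p/x)$ and $\alpha=1/(1+t)$, and define $s$ by $1-\alpha+\alpha(1-s)^{-2}=x/p$. When $U=V$ is one-dimensional,
$$T=b+(1-p/x)(\|\mathbf Y_1\|^2-x)/2.$$
At noncentrality $\psi(b,b)$, the lemma gives $Ee^{-tT}\le e^{-b/\alpha}$. By (A.2) with $\theta=1$, this is (6).

It remains to arrange that $\alpha\ge1/2$. With $z=-2\log(1-s)>0$, inequality (6) reads
$$
\alpha(1-\alpha)s(2-s)\psi(b,b)-pJ_\alpha(z)\ge2b,\qquad J_\alpha(z)=\log(1-\alpha+\alpha e^z)-\alpha z.
$$
We have $J_\alpha(0)=J_\alpha'(0)=0$, and $J_\alpha''(z)$ is the standard logistic density at $z+\log\{\alpha/(1-\alpha)\}$. That density is symmetric and unimodal, so $J_{1-\alpha}\le J_\alpha$ on $[0,\infty)$ when $\alpha<1/2$. In that case, replacing $\alpha$ by $1-\alpha$ preserves (6).

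The size bound follows from (i) and Markov's inequality. Under (7), part (ii) and (6) give $\Pr(T\le b)\le e^{tb-b/\alpha}=e^{-b}$. □

The next lemma describes what an underfitted candidate must leave undetected. Let $Q$ be the segment of $\mathcal Q$ that contains $\tau_k$, and put
$$
D_k^-=Q\cap[\tau_{k-1},\tau_k),\qquad D_k^+=Q\cap[\tau_k,\tau_{k+1}),\qquad w_k=\frac{h(|D_k^-|,|D_k^+|)}{h(\ell_{k-1},\ell_k)}.
$$
Call the $k$th change *exposed* if $w_k\ge1-\epsilon$.

**Lemma A.2.** (i) *If the $k$th change is not exposed, then an endpoint of its candidate segment lies within $\ell_k^-/\epsilon$ of $\tau_k$.*

(ii) *If $L<K$ and no change is exposed, then for some $k$ the points $\tau_k$ and $\tau_{k+1}$ lie in adjacent candidate segments and $w_k+w_{k+1}\ge1$.*

**Proof.** (i) Otherwise $Q$ contains the shorter adjacent true segment, and at least $\min(\ell_k^+,\ell_k^-/\epsilon)$ points of the longer one. Since $1/h(x,y)=1/x+1/y$, this gives $w_k\ge1/(1+\epsilon)\ge1-\epsilon$.

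(ii) Rescale time by the piecewise linear map $\varphi$ with $\varphi(\tau_k)=k$. Let $d_k=\operatorname{dist}(k,\varphi(\mathcal Q))$. Each of $D_k^\pm$ occupies at least a fraction $\min(1,d_k)$ of its true segment, so $w_k\ge\min(1,d_k)$. As no change is exposed, $d_k<1$ for all $k$.

Assign to each $k\in\{1,\dots,K\}$ a nearest point of $\varphi(\mathcal Q)$. It must be one of the $L$ interior points, so two indices receive the same point. These indices are consecutive, say $k$ and $k+1$, and that point is the only point of $\varphi(\mathcal Q)$ in $[k,k+1]$. It lies in $(k,k+1)$, and $d_k+d_{k+1}=1$. □

**Proof of Theorem 2.** We may assume that $n$ is large in terms of $\epsilon$. We use two properties of $\mathcal I$.

First, at most $C\log n$ members of $\mathcal I$ are near any given point, because each mesh $g$ contributes a bounded number.

Second, every interval $D=[z,z')$ contains some $D^\circ\in\mathcal I$ with $|D^\circ|\ge(1-\epsilon)|D|$, lying within distance $|D^\circ|$ of both $z$ and $z'$. To obtain it, take the largest power of two $g\le\max(1,\epsilon|D|/2)$ and round the endpoints inward to multiples of $g$.

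*Overestimation.* We show that the true segmentation is rarely rejected. In (T1), each $A$ has at most $C\log n$ partners $B$. Summing over each mesh separately gives, for any point $z$,
$$
\sum_{A\in\mathcal I}\frac{|A|}n\le C\log n,\qquad\sum_{A\in\mathcal I}\frac{|A|}{|A|+\operatorname{dist}(A,z)}\le C\log^2n.
$$
By Lemma A.1(ii), (T1) rejects with probability at most $Ce^{-\omega}\log^3n$. In (T2), there are at most $CK\log^8n$ choices of intervals, each with $P_U\mathbf M=0$. By Theorem 1 and summation over $b$, (T2) rejects with probability at most $Ce^{-\omega}\log^8n$. Hence $\Pr(\widehat K>K)\le C/\log n$.

*Underestimation.* Let $K\ge1$ and $b=\lceil\omega+\log(K+2)\rceil$, so that $b\le b_K\le a_k$. By Lemma A.1(iii), Theorem 1(iii) and a union bound, the following two statements hold with probability at least $1-C/\log n$.

(a) For every $k$ and all disjoint $A,B\in\mathcal I$ near $\tau_k$ with $\|\mathbf M^\top f_{A,B}\|^2\ge\psi(a_k,b)$, we have $\|\mathbf X^\top f_{A,B}\|^2>x^+(a_k)$.

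(b) For every $k<K$ and every pair $(U,V)$ that is built from eight intervals near $\tau_k$ or $\tau_{k+1}$ and satisfies (7), we have $T_b(U,V)>b$.

We show that on this event every candidate with $L<K$ is rejected.

Suppose first that some change is exposed, and let $k$ be the first such index. Then either $\tau_{k-1}=1$, or Lemma A.2(i) applies to $\tau_{k-1}$. In both cases $\operatorname{dist}(\tau_k,\mathcal Q)\le(1+1/\epsilon)\ell_{k-1}$.

Let $A$ and $B$ be $(D_k^-)^\circ$ and $(D_k^+)^\circ$, with $A$ the shorter. They are admissible in (T1), and
$$h(|A|,|B|)\ge(1-\epsilon)^2h(\ell_{k-1},\ell_k).$$
In particular, $|A|\ge\ell_k^-/4$. Also $|A|+\operatorname{dist}(A,\mathcal Q)\le C\ell_k^+$. The level $a$ in (T1) is therefore at most $\omega+\log m_k+C\le a_k$. The noncentrality is at least $(1-\epsilon)^2\Delta_k$, so (8) and (a) show that (T1) rejects.

Suppose now that no change is exposed, and take $k$ from Lemma A.2(ii). Both $w_k$ and $w_{k+1}$ exceed $\epsilon$. For $i=1,2$ and $j=k+i-1$, set
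$$
A_i=(D_j^-)^\circ,\quad B_i=(D_j^+)^\circ,\quad A_i^*=[\tau_{j-1},\tau_j)^\circ,\quad B_i^*=[\tau_j,\tau_{j+1})^\circ.
$$
Each of these intervals has length at least $\epsilon\ell_j^-/4$, and lies within its own length of $\tau_j$. By Lemma A.2(i), it is near an endpoint of the candidate segment containing $\tau_j$. The eight intervals are thus admissible in (T2), and $P_V\mathbf M=\mathbf M$.

Put $w_i'=h(|A_i|,|B_i|)/h(\ell_{j-1},\ell_j)$ and $w'=w_1'+w_2'$, so that $w'\ge1-\epsilon$. Suppose $v\in V$ takes the values $x$ on $A_i\cup A_i^*$ and $y$ on $B_i\cup B_i^*$. Then
$$
(f_{A_i,B_i}^\top v)^2=h(|A_i|,|B_i|)(x-y)^2,\qquad\|v\|^2\ge(1-\epsilon)h(\ell_{j-1},\ell_j)(x-y)^2.
$$
Hence $\|P_Vf_{A_i,B_i}\|^2\le w_i'/(1-\epsilon)$. The two contrasts are orthonormal, so
$$
\max\{1,\operatorname{tr}(P_UP_V)\}\le\frac{w'}{1-\epsilon},\qquad\|P_U\mathbf M\|^2=w_1'\Delta_k+w_2'\Delta_{k+1}\ge\frac{w'\psi(b,b)}{(1-\epsilon)^2}.
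$$
Thus (7) holds. The level $b$ is allowed in (T2) because $L<K$, and (b) shows that (T2) rejects. □

**Proof of Theorem 3.** (i) Choose $R$ with $(1+\eta)R/(R+1)\ge1+\eta/2$, and $\epsilon$ with $(1-\epsilon)^{-2}\le1+\eta/4$.

If $\ell_k^+\le R\ell_k^-$, then $m_k\le R\bar K$. By (A.1), $\psi(a_k,b_K)\le\{1+o(1)\}\Psi/2$, while $\Delta_k\ge\lambda\delta/2$.

Otherwise $\Delta_k\ge\lambda\delta R/(R+1)$. Since $m_k\le m$, we have $\psi(a_k,b_K)\le\{1+o(1)\}\Psi$. In both cases (8) holds for large $n$.

(ii) We use two designs. Each has $M$ slots, of which $k$ are active. The active slots receive independent uniform unit vectors $\mathbf u_i$.

*Design A.* Let $M=\lfloor(m-1)/2\rfloor$. The mean is zero, except that an active slot $i$ has mean $\sqrt\delta\,\mathbf u_i$ on $((2i-1)\lambda,2i\lambda]$. Here $K=2k$, and we put $\Delta=\lambda\delta$.

*Design B.* Take $M=\lfloor\bar K/2\rfloor$ consecutive blocks of length $2\lambda$, followed by one remaining block. Their base levels alternate between zero and a fixed vector of norm $2\sqrt\delta$. In an active block, add $-\sqrt\delta\,\mathbf u_i/2$ to the first half and $\sqrt\delta\,\mathbf u_i/2$ to the second. Here $K=M+k$, and we put $\Delta=\lambda\delta/2$.

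For $k\le\bar K/2$, both designs lie in $\Theta(\lambda,\delta,\bar K)$. The normalized slot means in Design A, or the half-block contrasts in Design B, are sufficient statistics. Denote them by $\mathbf Y_1,\dots,\mathbf Y_M$. An inactive slot has law $P_0=N(0,\mathbf I_p)$. An active slot has law $P_1$, the mixture of $N(\sqrt\Delta\,\mathbf u,\mathbf I_p)$ over uniform $\mathbf u$. The ratio $\Lambda=dP_1/dP_0$ is an increasing function of $\|\mathbf Y\|^2$.

Let $\mathbb P_k$ be the joint law when the active set is a uniformly chosen $k$-subset. It suffices to find $k$ for which the total variation distance between $\mathbb P_{k-1}$ and $\mathbb P_k$ tends to zero. Put $w=\sqrt{\log m}$. By passing to subsequences, we need only treat two cases.

*Case 1: $\log\bar K\le2w$.* Use Design A with $k=1$, and let $x=x^+(\log m-w)$. By (A.1), $\Psi\sim x-p$. Chebyshev's inequality gives $P_1(\|\mathbf Y\|^2\le x)\to1$. By Lemma A.1(ii), $\gamma=MP_0(\|\mathbf Y\|^2>x)\to\infty$. Monotonicity gives $\Lambda\le M/\gamma$ on $\{\|\mathbf Y\|^2\le x\}$. Under $\mathbb P_0$, the variable
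$$M^{-1}\sum_i\Lambda(\mathbf Y_i)\mathbf 1\{\|\mathbf Y_i\|^2\le x\}$$
therefore has mean tending to one and variance at most $1/\gamma$. Hence $d\mathbb P_1/d\mathbb P_0=M^{-1}\sum_i\Lambda(\mathbf Y_i)\to1$ in $L^1$.

*Case 2: $\log\bar K>2w$.* Use Design A if the first term in (9) is the larger, and Design B otherwise. Take $k=\lfloor\bar K/8\rfloor$, which is at most $M/2$ for large $n$. Put $a=\log M-w$, $b=\log k-w$ and $x=x^+(a)$. By (A.1), eventually $\Delta\le\psi(a,b)$. Lemma A.1(ii) and (iv) give
$$
MP_0(\|\mathbf Y\|^2>x)\to\infty,\qquad kP_1(\|\mathbf Y\|^2\le x)\to\infty.
$$
Since $\Lambda$ is monotone, the mass $\gamma$ of the measure $\min(MP_0,kP_1)$ is at least the smaller of these two quantities. Normalize this measure to a probability $F$. There are then probability measures $F_0$ and $F_1$ with
$$
P_j=\pi_jF+(1-\pi_j)F_j,\qquad\pi_0=\frac\gamma{2M}\le\frac12,\quad\pi_1=\frac\gamma{2k}\le\frac12.
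$$

Let $N_0$ and $N_1$ count the slots drawn from $F_0$ and $F_1$. Given these counts, the law of the data is the same under $\mathbb P_k$ and $\mathbb P_{k-1}$. Under $\mathbb P_k$, the counts are independent $\mathrm{Bin}(M-k,1-\pi_0)$ and $\mathrm{Bin}(k,1-\pi_1)$ variables, each with variance at least $\gamma/8\to\infty$. Passing to $\mathbb P_{k-1}$ changes each number of trials by one. By unimodality, adding a trial changes a binomial law in total variation by at most its largest atom. These atoms tend to zero, which completes the proof. □

**Proof of Theorem 4.** Let $v_0=\sqrt{\operatorname{tr}(\boldsymbol\Sigma^2)}$. If no change separates the pair, the variable $\|\mathbf X_{2i}-\mathbf X_{2i-1}\|^2/2$ is a weighted sum of independent $\chi_1^2$ variables. By the Berry–Esseen theorem, its law is within $C\lambda_{\max}(\boldsymbol\Sigma)/v_0$ of $N(\operatorname{tr}\boldsymbol\Sigma,2v_0^2)$ in Kolmogorov distance. At most $K$ pairs are separated by a change. By (C3) and the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-C/\log n$,
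$$
|\widehat\kappa-\operatorname{tr}\boldsymbol\Sigma|\le Cv_0/\sqrt{\log n},\qquad v_0\le\widehat v\le(1+\epsilon)^3v_0.\tag{A.3}
$$
On this event, $\widehat v$ takes one of at most four deterministic values. By a union bound, we may fix one of them and rescale the data so that $\widehat\sigma=1$. The eigenvalues $\nu_j$ of $\boldsymbol\Sigma$ then satisfy $\nu_j\le1$ and $\sum_j\nu_j^2\le p_*$.

Every probability bound in the proof of Theorem 2 is Markov's inequality for a constant multiple of $\exp\{\operatorname{tr}(\mathbf X^\top H\mathbf X)/2\}$, with $H$ symmetric and of rank at most four. We claim that, in dimension $p_*$, all these matrices satisfy
$$
\|H\|_{\rm op}\le C\sqrt{(\log n)/p_*}.\tag{A.4}
$$
All levels $a$ and $b$ are $O(\log n)$. For (T1), the nonzero eigenvalue of $H$ is $1-p_*/x^+(a)$ or $-u$, and Lemma A.1 applies. For (T2), formula (5) gives $\|H\|_{\rm op}\le Cs$ for $s\le1/2$. Moreover, (6) and $G(s)\ge2(1-\alpha)s^2$ imply $s\le\psi(b,b)/p_*$. This proves (A.4).

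Let $\mathbf m_j$ be the columns of $\mathbf M$ in an eigenbasis of $\boldsymbol\Sigma$. Then
$$
2\log Ee^{\operatorname{tr}(\mathbf X^\top H\mathbf X)/2}=\sum_j\big\{-\log\det(\mathbf I-\nu_jH)+\mathbf m_j^\top H(\mathbf I-\nu_jH)^{-1}\mathbf m_j\big\}.
$$
The matrix $H(\mathbf I-\nu H)^{-1}$ is nondecreasing in $\nu$. Expanding the logarithms to second order, we see that the right-hand side is at most
$$
(\operatorname{tr}\boldsymbol\Sigma-p_*)\operatorname{tr}H-p_*\log\det(\mathbf I-H)+\sum_j\mathbf m_j^\top H(\mathbf I-H)^{-1}\mathbf m_j+Cp_*\|H\|_{\rm op}^3.
$$
The last term is $O(1)$ by (A.4). The centering in (10) removes the first term, up to $|\widehat\kappa-\operatorname{tr}\boldsymbol\Sigma|\,|\operatorname{tr}H|$, which is $O(1)$ on (A.3).

The two middle terms are the determinant term for identity covariance in dimension $p_*$ and the mean term for identity covariance. The calculations in Lemma A.1(iii) and Theorem 1 evaluate the mean term column by column, so they apply to any number of columns. Each probability bound in the proof of Theorem 2 therefore holds up to a constant factor.

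In the original units, it thus suffices that $(1-\epsilon)^2\Delta_k\ge\widehat\sigma^2\psi(a_k,b_K)$, with $\psi$ computed in dimension $p_*$. By (4), the right-hand side is $\{2+o(1)\}\widehat v(\sqrt{a_k}+\sqrt{b_K})$, uniformly in $k$ and $K$. Together with (A.3), this proves the first assertion. The second follows by applying the first with $\eta/4$, and distinguishing the same two cases as in the proof of Theorem 3(i). □

**Proof of Theorem 5.** Put $\zeta=\sqrt{p\log n}$. Pass to a subsequence along which $\lambda\delta/\zeta\to c_0<\infty$ and $\xi/\zeta\to\xi_0\in[-\infty,\infty]$. The *gain* of a candidate is the reduction in the sum of squares relative to fitting no change.

*Step 1: decoupling.* Consider $M$ identical blocks, each containing $r$ changes, followed by a constant block. Let the jumps between blocks tend to infinity, with $n$ and $p$ fixed. The almost surely unique minimizer eventually contains all block boundaries, and is found separately in each block. By uniform consistency, the independent counting errors of the blocks sum to zero with probability tending to one.

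If all blocks are constant, all errors are nonnegative. Hence the error in the last block vanishes with probability tending to one. The same is then true of the sum of the first $M$ errors, for any admissible content of those blocks. For $M=1$, the block is thus counted correctly with probability tending to one.

For $M\to\infty$, we use the Kolmogorov–Rogozin inequality [13]. It states that if an integer-valued variable has largest atom $1-\pi$, then every atom of the sum of $M$ independent copies is at most $C(M\pi)^{-1/2}$. Thus $\pi=O(1/M)$. All $M$ errors then equal their modal value with probability bounded away from zero, so that value is zero. Consequently,
$$
\Pr(\text{a given block is miscounted})=O(1/M).\tag{A.5}
$$

*Step 2: $\xi_0\ge\max(1,2\sqrt\beta)$.* Under the zero signal, isolating observation $i$, $1<i<n$, has gain
$$
\|\mathbf X_i\|^2+\big\{(i-1)\|\bar{\mathbf X}_{<i}\|^2+(n-i)\|\bar{\mathbf X}_{>i}\|^2\big\}-n\|\bar{\mathbf X}\|^2.
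$$
The last term is $p+O_P(\sqrt p)$. The term in braces is $\chi_{2p}^2$ and is independent of $\mathbf X_i$.

Fix a small $\eta>0$. By Lemma A.1(ii), with probability tending to one, some $i$ satisfies $\|\mathbf X_i\|^2>x^+((1-\eta^2)\log n)$. The expected number of such $i$ for which the term in braces is below $2p-4\eta\zeta$ is at most $n^{\eta^2-2\eta^2}\to0$. Consistency therefore requires $2\xi_0\ge2\sqrt{1-\eta^2}-4\eta$, and so $\xi_0\ge1$.

If $\beta>0$, take $M=\lfloor\bar K/4\rfloor$ constant blocks of length $3\lambda$. A fixed split of a block has gain $\chi_p^2$. By (A.5), $\Pr(\chi_p^2>p+\xi)=O(1/M)$. Lemma A.1(ii) gives $\xi_0\ge2\sqrt\beta$.

*Step 3: $c_0\ge4\xi_0$.* Fix $r$. Take one block of $r+1$ segments of length $\lambda$, whose means alternate between $0$ and $\mathbf d$, with $\|\mathbf d\|^2=\delta$. The gain of a candidate with $r$ changes in this block is $\chi_{rp}^2(\Delta)$ for some $\Delta\le(r+1)\lambda\delta/4$. There are $n^{o(1)}$ such candidates. By Gaussian tail bounds and the Hanson–Wright inequality [16], all their gains are at most
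$$rp+(r+1)\lambda\delta/4+o_P(\zeta).$$
A correct count requires one of these gains to exceed $r(p+\xi)$. Hence $(r+1)c_0/4\ge r\xi_0$, and we let $r\to\infty$.

*Step 4: $c_0\ge3\xi_0+3\sqrt\beta$ when $\beta>0$.* Take $M=\lfloor\bar K/4\rfloor$ blocks as in Step 3, with $r=2$. Within a block, the centered mean lies along one unit contrast $f$, with noncentrality $\Delta=2\lambda\delta/3$. Let $\mathbf Y=\mathbf X^\top f$, and fix $\beta'\in(0,\beta)$. By separating the coordinate along $\mathbf d$ and using Lemma A.1(ii), we see that the event
$$
\mathcal E=\{\|\mathbf Y\|^2\le\Delta+x^-(\beta'\log n)\}
$$
has probability at least $n^{-\beta'-o(1)}\gg1/M$.

The gain of a candidate with two changes is $\|P(f\mathbf Y^\top+\mathbf Z)\|^2$. Here $P$ is a rank-two projection orthogonal to the constants, and $\mathbf Z$ is the noise projected orthogonally to $f$, which is independent of $\mathbf Y$. With $\theta=\|Pf\|^2$, the gain equals
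$$
\theta\|\mathbf Y\|^2+2\mathbf Y^\top\mathbf Z^\top Pf+\|P\mathbf Z\|^2.
$$
Given $\mathbf Y$, and on $\mathcal E$, the middle term is centered Gaussian with variance $O(p)$. The last term has mean $(2-\theta)p$. The union bound of Step 3 shows that, conditionally on $\mathcal E$, all these gains are at most
$$
2p+\big(2c_0/3-2\sqrt{\beta'}\big)_+\zeta+o_P(\zeta).
$$
If this positive part were less than $2\xi_0$, the block would be miscounted with probability much larger than $1/M$, contradicting (A.5). Hence $c_0\ge3\xi_0+3\sqrt{\beta'}$, and we let $\beta'\uparrow\beta$.

Combining Steps 2–4 proves the theorem. □
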